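\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\oK}{\overline{K}}

\begin{document}

\title{Supremal Relatively Observable Sublanguages:\\ A Corrected Pruning Algorithm and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Zhang and Wonham proposed to compute the supremal relatively observable sublanguage of a regular language by pruning a generator of that language. They assume that each state of the generator determines both the plant state and the uncertainty set. Under the same assumptions, we reduce the problem to two one-step rules on transitions, which are fixed before pruning begins. Their theorem needs a correction: on a three-state example, the algorithm in the arXiv version of their paper returns the empty language although the supremal sublanguage is nonempty. We add one clause to the algorithm and give a short proof of the theorem, with its hypotheses and conclusion unchanged. The proof also covers a simpler algorithm that checks the two rules directly, in time polynomial in the size of a generator satisfying the assumptions.
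\end{abstract}

\section{Introduction}

A supervisor that sees only some of the plant's events must act alike after strings that look alike. The languages compatible with this constraint are the observable ones \cite{LW,CDFV}. Since a union of observable languages may fail to be observable, a specification need not have a largest observable sublanguage. Normality restores closure under union, at the price of never disabling an unobservable event.

Cai, Zhang and Wonham \cite{CZW} introduced an intermediate property, \emph{relative observability}, which is also closed under union. Their main result \cite[Theorem~2]{CZW} concerns an algorithm that repeatedly deletes transitions and markings from a generator of a regular language $K$. It asserts that, under two assumptions on the generator, the output marks the supremal relatively observable sublanguage $\sup\cO(K)$. The proof works with sets of state pairs that change at every iteration, and traces each deletion back through earlier iterations.

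In this paper we replace that analysis by two fixed rules. First, an event kept at one state must be kept at every lookalike state where the plant allows it. Second, a state that is kept must keep all its incoming unobservable transitions. Under the assumptions of \cite{CZW}, the transitions used by any relatively observable sublanguage obey these rules (Lemma~\ref{lem:nec}). Conversely, any trim subgenerator that obeys them marks a relatively observable language (Lemma~\ref{lem:suf}). Each proof takes a few lines, and marking is handled as one more event.

The theorem cannot be proved exactly as it stands in the arXiv version of \cite{CZW}, because Example~\ref{ex} refutes it. The proof there asserts that an offending string has no observable event from the point where it leaves the current generator. The algorithm does not ensure this. We make it a clause of the algorithm, and prove the theorem with no further hypothesis (Theorem~\ref{thm}). The same theorem covers the algorithm that simply enforces the two rules.

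Pruning a generator whose uncertainty sets partition its states goes back to Cho and Marcus \cite{CM}; see also Takai and Ushio \cite{TU}. Our first rule is a form of the state-based conditions in \cite{TU,CZW}, and we take from \cite{CZW} the device of exchanging strings that reach the same state. The closest later work is by Alves, Carvalho and Basilio \cite{ACB}. They restrict the ambient language to unobservable continuations of the current language and prune with verifier automata, in polynomial time for such generators. Our added clause is their restriction. The authors of \cite{CZW} have also published a correction \cite{Corr}. The texts of \cite{ACB,Corr} were not available to us and are cited from memory, so we claim no priority for the defect, the clause, or polynomial solvability.

A different route is to iterate an operator on languages \cite{CZW2}; a general framework for such iterations is given in \cite{LS}. Finite convergence is then the hard part, and \cite{CZW2} obtains it from an induction on Nerode equivalences and a convergence theorem for supported languages. Our contribution is the reduction to two fixed rules. The algorithm that enforces them needs no dump state, verifier, or changing ambient language, and it terminates because the generator is finite. No outside result is used in the proofs.

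Section~II recalls relative observability. Section~III gives the two rules, the algorithm, the counterexample and the proof. Section~IV concludes.

\section{Relative Observability}

Let the plant be a finite, deterministic, nonblocking generator $\bG=(Q,\Sigma,\delta,q_0,Q_m)$, with closed behavior $L(\bG)$ and marked behavior $L_m(\bG)$. Write $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, and let $P:\Sigma^*\to\Sigma_o^*$ erase the unobservable events $\Sigma_{uo}$. Strings with the same image under $P$ \emph{look alike}. An overline denotes prefix closure. Fix a regular language $K\subseteq L_m(\bG)$.

\begin{defn}[\cite{CZW}]\label{def:obs}
A language $J\subseteq K$ is \emph{$\oK$-observable} if, whenever $s\in\Sigma^*$, $s'\in\oK$ and $Ps=Ps'$,
\begin{itemize}
\item[(i)] $s\sigma\in\overline J$ and $s'\sigma\in L(\bG)$ imply $s'\sigma\in\overline J$, for each $\sigma\in\Sigma$;
\item[(ii)] $s\in J$ and $s'\in L_m(\bG)$ imply $s'\in J$.
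\end{itemize}
The family of these languages is $\cO(K)$, and their union is $\sup\cO(K)$.
\end{defn}

The usual end marker merges the two conditions. Take a new symbol $\#$ and put
\[
\Sigma_\#:=\Sigma\cup\{\#\},\qquad J^\#:=\overline J\cup J\#,\qquad
L^\#(\bG):=L(\bG)\cup L_m(\bG)\#,
\]
and likewise for other generators. Then $J$ is $\oK$-observable if and only if, for all $s,s'\in\Sigma^*$ and $\sigma\in\Sigma_\#$,
\begin{equation}\label{eq:obs}
s\sigma\in J^\#,\quad s'\in\oK,\quad Ps=Ps',\quad s'\sigma\in L^\#(\bG)
\quad\Longrightarrow\quad s'\sigma\in J^\#.
\end{equation}

\section{Generator-Based Computation of $\sup\cO(K)$}

\subsection{Setting}

Let $\bK=(Y,\Sigma,\eta,y_0,Y_m)$ be a nonblocking generator marking $K$, with $n$ states and $m$ transitions. Unreachable states play no role, so we take $\bK$ to be \emph{trim}: every state is reachable and can reach a marker state. For $s\in\oK$ write $[s]:=\eta(y_0,s)$, and define the \emph{uncertainty set}
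\[
U(s):=\{[s']\mid s'\in\oK,\ Ps'=Ps\}.
\]
The two assumptions of \cite{CZW} are in force throughout this section.

\smallskip
\noindent\emph{Assumption 1.} For $s,t\in\oK$, if $[s]=[t]$ then $\delta(q_0,s)=\delta(q_0,t)$.

\noindent\emph{Assumption 2.} For $s,t\in\oK$, if $[s]=[t]$ then $U(s)=U(t)$.
\smallskip

Thus each state $y=[s]$ has a well-defined plant state $q_y:=\delta(q_0,s)$ and uncertainty set $U_y:=U(s)$.

An \emph{edge} of a generator is a pair $(y,\sigma)$ such that either $\sigma\in\Sigma$ is defined at the state $y$, or $\sigma=\#$ and $y$ is a marker state. Call $\sigma\in\Sigma_\#$ \emph{eligible} at $y\in Y$ if $(q_y,\sigma)$ is an edge of $\bG$. So $\sigma$ is eligible at $[s]$ exactly when $s\sigma\in L^\#(\bG)$.

A \emph{subgenerator} $\bH$ is obtained from $\bK$ by deleting edges and states; it may be empty. In set notation, $\bH$ stands for its set of edges. If $\bH$ is trim, then $L^\#(\bH)=L_m(\bH)^\#$.

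For $s\in\oK$ and $\sigma\in\Sigma_\#$, the \emph{path} of $s\sigma$ is the sequence of pairs $([r],\rho)$, where $r\rho$ runs through the nonempty prefixes of $s\sigma$ and $\rho\in\Sigma_\#$. Clearly $s\sigma\in L^\#(\bH)$ if and only if its path lies in $\bH$. For $J\subseteq K$, let $E(J)$ be the set of edges on the paths of strings in $J^\#$. Then
\begin{equation}\label{eq:edges}
J\subseteq L_m(\bH)\quad\Longleftrightarrow\quad E(J)\subseteq\bH .
\end{equation}

\subsection{Local consistency}

\begin{defn}\label{def:local}
An edge $(y,\sigma)$ of $\bK$ \emph{requires}
\begin{itemize}
\item[(a)] every pair $(x,\sigma)$ such that $x\in U_y$ and $\sigma$ is eligible at $x$;
\item[(b)] every pair $(x,\tau)$ such that $\tau\in\Sigma_{uo}$ and $\eta(x,\tau)=y$.
\end{itemize}
A set of edges of $\bK$ is \emph{locally consistent} if it contains every pair required by one of its members.
\end{defn}

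The requirements depend only on $\bG$, $\bK$ and $P$. A pair in (a) need not be an edge of $\bK$; in that case no locally consistent set contains $(y,\sigma)$.

\begin{lem}\label{lem:nec}
If $J\in\cO(K)$, then $E(J)$ is locally consistent.
\end{lem}

\begin{proof}
Let $(y,\sigma)\in E(J)$, and choose $t\sigma\in J^\#$ with $[t]=y$. Since $U_y=U(t)$, each $x\in U_y$ is reached by some $t_x\in\oK$ that looks like $t$.

For a pair $(x,\sigma)$ as in (a), condition \eqref{eq:obs} gives $t_x\sigma\in J^\#$. Hence $(x,\sigma)\in E(J)$.

For a pair $(x,\tau)$ as in (b), any $r$ with $[r]=x$ looks like $r\tau$, so $x\in U(r\tau)=U_y$. The string $t_x\tau\in\oK$ looks like $t$ and reaches $y$, where $\sigma$ is eligible. So \eqref{eq:obs} gives $t_x\tau\sigma\in J^\#$, and $(x,\tau)\in E(J)$.
\end{proof}

\begin{lem}\label{lem:suf}
If a trim subgenerator $\bH$ is locally consistent, then $L_m(\bH)\in\cO(K)$.
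\end{lem}

\begin{proof}
Let $s\sigma\in L^\#(\bH)$, $s'\in\oK$, $Ps=Ps'$ and $s'\sigma\in L^\#(\bG)$. We show that the path of $s'\sigma$ lies in $\bH$. Its last pair does, by rule (a) applied to $([s],\sigma)$. If $r'\alpha$ is a prefix of $s'$ with $\alpha\in\Sigma_o$, then $s$ has a prefix $r\alpha$ with $Pr=Pr'$, and rule (a) applied to $([r],\alpha)$ gives $([r'],\alpha)\in\bH$. Each remaining pair is an unobservable edge, which the next pair on the path requires by rule (b). Working backward from the end, we find all of these in $\bH$ too.
\end{proof}

\subsection{Algorithm}

We state the algorithm of \cite{CZW} with its test for rejecting edges left as a parameter.

\smallskip
\noindent\emph{Algorithm 1:} Input $\bG$, $\bK$ and $P$.

\noindent 1. Put $\bK_0:=\bK$ and $i:=0$.

\noindent 2. Find the set $D_i$ of edges of $\bK_i$ that the test rejects.

\noindent 3. If $D_i\ne\emptyset$, put $\bK_{i+1}:=\operatorname{trim}(\bK_i-D_i)$, increase $i$, and return to Step~2.

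\noindent 4. Output $\bK_N:=\bK_i$.
\smallskip

Here trimming discards the states that are unreachable or cannot reach a marker state. It leaves the marked language unchanged.

\emph{The original test.} Let $\tilde\eta_i(y_0,s')$ be $[s']$ if $s'\in L(\bK_i)$, and a dump state $y_d$ otherwise. In \cite{CZW} one forms the sets
\begin{equation}\label{eq:T}
T_i(s):=\{(\delta(q_0,s'),\tilde\eta_i(y_0,s'))\mid s'\in\oK,\ Ps'=Ps\}.
\end{equation}
An edge $(y,\sigma)$ of $\bK_i$ is rejected if one of these sets contains pairs $(q,y)$ and $(q',y')$ such that $(q',\sigma)$ is an edge of $\bG$ but $(y',\sigma)$ is not an edge of $\bK_i$.\footnote{The cases $\sigma\in\Sigma$ and $\sigma=\#$ give the sets $R_i$ and $M_i$ of \cite{CZW}. The displayed formulas there leave implicit that $y$ occurs in the set being tested; the accompanying text says so. Example~\ref{ex} has the same outcome on either reading.} To express this in strings, call $(s,s',\sigma)$ a \emph{conflict} of $\bK_i$ if
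\[
s\sigma\in L^\#(\bK_i),\quad s'\in\oK,\quad Ps=Ps',\quad
s'\sigma\in L^\#(\bG)-L^\#(\bK_i).
\]
A conflict is just a violation of \eqref{eq:obs} by $L_m(\bK_i)$. Taking $s,s'$ to be strings that produce the two pairs, we see that the test rejects exactly the edges $([s],\sigma)$ arising from conflicts.

\emph{The corrected test.} Add to \eqref{eq:T} the clause
\begin{equation}\label{eq:clause}
s'\in L(\bK_i)\,\Sigma_{uo}^*,
\end{equation}
and change nothing else. This test rejects exactly the edges $([s],\sigma)$ arising from conflicts $(s,s',\sigma)$ that satisfy \eqref{eq:clause}.

\emph{The local test.} Reject an edge if it requires a pair that is not in $\bK_i$.

\begin{thm}\label{thm}
Under Assumptions 1 and 2, Algorithm~1 with either the corrected test or the local test stops with $N\le n+m$. Its output marks the largest $\oK$-observable sublanguage of $K$; that is, $L_m(\bK_N)=\sup\cO(K)$.
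\end{thm}

Before the proof, we show that the conclusion fails for the original test.

\begin{exmp}\label{ex}
Let $\alpha,\gamma$ be observable and $\beta$ unobservable. Let $\bK$ have states $0,1,2$, initial state $0$, sole marker state $2$, and transitions
\[
0\xrightarrow{\ \alpha\ }2,\qquad 0\xrightarrow{\ \gamma\ }2,\qquad
0\xrightarrow{\ \beta\ }1,\qquad 1\xrightarrow{\ \alpha\ }2 .
\]
Let $\bG$ be $\bK$ with the extra transition $1\xrightarrow{\beta}2$. Thus $K=\{\alpha,\gamma,\beta\alpha\}$ and $L_m(\bG)=K\cup\{\beta\beta\}$. Both assumptions hold, with $q_y=y$, $U_0=U_1=\{0,1\}$ and $U_2=\{2\}$. The language $\{\gamma\}$ is $\oK$-observable, since $\beta\gamma\notin L(\bG)$ and no other string of $\oK$ looks like $\gamma$.

The only conflict of $\bK_0$ is $(\epsilon,\beta,\beta)$, where $\epsilon$ is the empty string. So $(0,\beta)$ is deleted, and $\bK_1$ marks $\{\alpha,\gamma\}$. The conflicts of $\bK_1$ are $(\epsilon,\beta,\alpha)$ and $(\alpha,\beta\alpha,\#)$; the second corresponds to $T_1(\alpha)=\{(2,2),(2,y_d)\}$. The original test therefore deletes $(0,\alpha)$ and also unmarks state $2$. The output is empty, although $\gamma\in\sup\cO(K)$.

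The proof in \cite{CZW} excludes conflicts like the second by arguing that $(0,\alpha)$ would have been deleted at an earlier iteration. Here it is deleted only at the same iteration. The second conflict violates \eqref{eq:clause}, and both the corrected test and the local test return $\{\gamma\}$.
\end{exmp}

\begin{proof}[Proof of Theorem~\ref{thm}]
Every iteration but the last deletes an edge, and $\bK$ has at most $n+m$ edges. So $N\le n+m$.

\emph{The output contains every $J\in\cO(K)$.} Suppose $J\subseteq L_m(\bK_i)$, as is true for $i=0$. By \eqref{eq:edges} and Lemma~\ref{lem:nec}, $E(J)$ is a locally consistent subset of $\bK_i$. It suffices to show that no edge of $E(J)$ is rejected, for then $J\subseteq L_m(\bK_i-D_i)=L_m(\bK_{i+1})$.

For the local test this is immediate. For the corrected test, suppose that $(s,ru,\sigma)$ is a conflict with $r\in L(\bK_i)$, $u\in\Sigma_{uo}^*$ and $([s],\sigma)\in E(J)$. Rule (a) puts $([ru],\sigma)$ in $E(J)$, and rule (b), applied backward, does the same for the edges along $u$. The edges along $r$ are in $\bK_i$ already. Hence $ru\sigma\in L^\#(\bK_i)$, a contradiction.

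\emph{The output belongs to $\cO(K)$.} For the local test this is Lemma~\ref{lem:suf}. For the corrected test, suppose that $\bK_N$ has a conflict $(s,s',\sigma)$, and choose one with $s'$ shortest. Since $D_N=\emptyset$, we have $s'\notin L(\bK_N)\Sigma_{uo}^*$, while $\epsilon\in L(\bK_N)$. So $s'=r'\alpha u$ with $\alpha\in\Sigma_o$, $u\in\Sigma_{uo}^*$ and $r'\alpha\notin L(\bK_N)$. Let $r\alpha$ be the prefix of $s$ with $Pr=Pr'$. Then $(r,r',\alpha)$ is a shorter conflict, a contradiction. Thus $L_m(\bK_N)$ satisfies \eqref{eq:obs}.
\end{proof}

\subsection{Polynomial complexity of the local test}

\begin{prop}
If $\bK$ satisfies Assumptions 1 and 2, then Algorithm~1 with the local test can be run in time $O((n+m)\,n\,|\Sigma|)$.
\end{prop}

\begin{proof}
We have $y\in U_y$. If $x\in U_y$, then $x$ and $y$ are reached by lookalike strings, so $U_x=U_y$. The uncertainty sets therefore partition $Y$. The subset construction finds these at most $n$ sets in time $O(n|\Sigma|(n+m))$, and one traversal of $\bK$ finds the states $q_y$.

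In each iteration, scan the pairs $(x,\sigma)\in(Y\times\Sigma_\#)-\bK_i$. If $\sigma$ is eligible at $x$, flag $(U_x,\sigma)$. If $\sigma\in\Sigma_{uo}$ and $\eta(x,\sigma)$ is defined, flag the state $\eta(x,\sigma)$. An edge $(y,\sigma)$ is rejected exactly when $(U_y,\sigma)$ or $y$ is flagged. Testing and trimming thus take time $O(n|\Sigma|)$, and there are at most $n+m+1$ iterations.
\end{proof}

An arbitrary generator of $K$ can be made to satisfy the assumptions by the product constructions in \cite[Section~III-A]{CZW}. That preparation may increase $n$ exponentially, and it is not included in the bound.

\section{Conclusions}

For a generator whose states determine the plant state and the uncertainty set, $\sup\cO(K)$ is marked by the largest trim subgenerator that obeys two one-step rules. These rules give a short proof of the main theorem of \cite{CZW}, once clause \eqref{eq:clause} is added to its algorithm; Example~\ref{ex} shows that a correction is necessary. Enforcing the rules directly yields the same language without constructing sets of state pairs.

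\end{document}
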